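# A combinatorial separation algorithm for convex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashiwabara–Okamoto (2003) showed that a dual greedy algorithm optimizes over the polyhedron of a c-submodular function on the extreme sets of a convex geometry. We give a combinatorial strongly polynomial algorithm for the separation problem of this polyhedron, where the function and the extreme operator are given by oracles. The algorithm works for every system of 0/1 inequalities $x(X)\le f(X)$ with an oracle that finds, for each non-negative objective, an optimal basis whose inverse has entries $0,\pm1$. As a consequence, b-submodular functions on the antichains of any poset can be minimized combinatorially in strongly polynomial time. In contrast, if a convex geometry is not a poset shelling, then minimizing c-submodular functions on the direct sum of $k$ copies of it requires at least $2^k-1$ evaluations.

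**Key words:** Convex geometry; Greedy algorithm; Separation; Strongly polynomial algorithm; Submodular function minimization

## 1 Introduction

The greedy algorithm of Edmonds [4] optimizes over a submodular polyhedron. Deciding whether a given point lies in that polyhedron is much harder, and amounts to submodular function minimization. It was first solved by the ellipsoid method [11]. Combinatorial strongly polynomial algorithms came thirty years after the greedy algorithm, from Schrijver [17] and Iwata–Fleischer–Fujishige [12].

The greedy algorithm was extended to antichains of posets by Faigle–Kern [6] and Krüger [15], and to all convex geometries by Kashiwabara–Okamoto [14]. In this work, we extend combinatorial separation just as far, and we determine how far minimization extends with it.

Let $E$ be a set of $n\ge2$ elements. A family $\mathcal L\subseteq 2^E$ is a *convex geometry* if it contains $\emptyset$ and $E$, is closed under intersection, and every member other than $E$ can be enlarged to a member by adding one element. Its members are *convex sets*. The order ideals of a poset form a convex geometry, called a *poset shelling*.

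We write $\tau(A)$ for the least convex set containing $A$, and put $\mathrm{ex}(A)=\{a\in A: a\notin\tau(A\setminus\{a\})\}$. The members of $\mathrm{ex}(\mathcal L)=\{\mathrm{ex}(A):A\in\mathcal L\}$ are the *extreme sets*. For a poset shelling they are the antichains. Every convex set $A$ satisfies $A=\tau(\mathrm{ex}(A))$. For extreme sets $X,Y$, put

$$X\vee Y=\mathrm{ex}(\tau(X\cup Y)),\quad X\sqcap Y=\mathrm{ex}(\tau(X)\cap\tau(Y))\cap(X\cup Y),\quad X\diamond Y=(X\cap Y)\setminus(X\vee Y).$$

A function $f:\mathrm{ex}(\mathcal L)\to\mathbb R$ with $f(\emptyset)=0$ is *c-submodular* if

$$f(X)+f(Y)\ge f(X\vee Y)+f(X\sqcap Y)+f(X\diamond Y)\tag{1.1}$$

whenever the characteristic vectors satisfy $\chi^X+\chi^Y=\chi^{X\vee Y}+\chi^{X\sqcap Y}+\chi^{X\diamond Y}$. It is *b-submodular* if $f(X)+f(Y)\ge f(X\vee Y)+f(X\sqcap Y)$ for all $X,Y$.

**Proposition 1.1** ([14, Lemma 4.4 and Theorem 1.4]). *A convex geometry is a poset shelling if and only if $X\diamond Y=\emptyset$ for all extreme sets $X,Y$. In that case b-submodularity and c-submodularity coincide.*

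For a family $\mathcal F$ of non-empty subsets of $E$ and $f:\mathcal F\to\mathbb R$, let

$$P(f)=\{x\in\mathbb R^E: x(X)\le f(X)\ (X\in\mathcal F)\},\qquad\text{where } x(X)=\sum_{e\in X}x(e).$$

For a convex geometry we take $\mathcal F=\mathrm{ex}(\mathcal L)\setminus\{\emptyset\}$. Given weights $c\in\mathbb R^E_+$, the dual greedy algorithm (G) starts from $T=E$ and repeats the following step. It sets $y(\mathrm{ex}(T))$ to the least current weight in $\mathrm{ex}(T)$, subtracts this amount from all weights in $\mathrm{ex}(T)$, and deletes from $T$ one element of $\mathrm{ex}(T)$ whose weight is now zero.

**Theorem 1.2** (Kashiwabara–Okamoto [14, Section 3]). *Let $f$ be c-submodular, and let $X_1,\dots,X_n$ be the sets $\mathrm{ex}(T)$ met by* (G). *Then $c=\sum_i y(X_i)\chi^{X_i}$ with $y\ge0$, and the unique vector $v$ with $v(X_i)=f(X_i)$ for all $i$ lies in $P(f)$.*

We isolate what we need from this theorem. For general $\mathcal F$ and $f$, a *greedy basis* is a family $\mathcal B\subseteq\mathcal F$ of $n$ sets such that

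- its incidence matrix has an inverse with entries in $\{0,\pm1\}$, and
- the solution $v$ of $v(X)=f(X)$ $(X\in\mathcal B)$ lies in $P(f)$.

We call $v$ a *greedy vector*. A *greedy oracle* takes any $c\in\mathbb R_+^E$ and returns a greedy basis $\mathcal B$, with the values of $f$ on it, such that $c=\s{}\sum_{X\in\mathcal B}y(X)\chi^X$ for some $y\ge0$. Its greedy vector then maximizes $c\cdot x$ over $P(f)$. Our main theorem is the following.

**Theorem 1.3.** *Suppose that $f:\mathcal F\to\mathbb R$ has a greedy oracle. Given $z\in\mathbb R^E$, the algorithm* (S) *of Section 3 finds either*

1. *a convex combination $x\ge z$ of at most $n+1$ greedy vectors, which proves $z\in P(f)$, or*
2. *a set $X\in\mathcal F$ whose violation $z(X)-f(X)$ is positive and at least $1/(4n^3)$ times the largest violation.*

*The number of oracle calls and arithmetic operations is bounded by a polynomial in $n$. For rational $f$ and $z$, all numbers that occur have polynomial size.*

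The algorithm is combinatorial in the same sense as that of [17]. It keeps a convex combination of greedy vectors, shifts weight among them, and occasionally solves linear equations. It uses no ellipsoids, no rescaling of the space and no lattice basis reduction.

In (G), an element that becomes extreme stays extreme until it is deleted. So the incidence matrix of $X_1,\dots,X_n$ is unit triangular, for a suitable order of $E$, and has consecutive ones in each column. It is therefore totally unimodular, and (G) is a greedy oracle.

**Corollary 1.4.** *For every convex geometry and every c-submodular $f$, the algorithm* (S) *solves the separation problem for $P(f)$ in strongly polynomial time, given oracles for $f$ and $\mathrm{ex}$.*

On $2^E$, separation and minimization are equivalent. For convex geometries they are not. By a *direct sum* of convex geometries on disjoint ground sets we mean the family of unions of one convex set from each.

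**Theorem 1.5.** *Let $f$ be c-submodular, with $f$ and $\mathrm{ex}$ given by oracles. A polynomial number of runs of* (S) *suffices to minimize $f(X)/|X|$ over the non-empty extreme sets. If $\mathcal L$ is a poset shelling, it also suffices to minimize $f(X)$.*

**Theorem 1.6.** *Let $\mathcal L$ be the direct sum of $k$ copies of a convex geometry that is not a poset shelling. Every deterministic algorithm that minimizes all integer-valued c-submodular functions on $\mathrm{ex}(\mathcal L)$ needs at least $2^k-1$ evaluations in the worst case. A randomized algorithm with success probability $1/2$ needs at least $2^{k-1}-1$.*

Thus a class of convex geometries closed under direct sums admits polynomial minimization in the oracle model if and only if it consists of poset shellings.

We now compare these results with earlier work. Polynomial solvability of separation already follows from Theorem 1.2 and the ellipsoid method [11]. The same holds for b-submodular minimization, through the convex extension of Ando [1]. Diophantine approximation can make such methods strongly polynomial [7, 11]. What is new in Theorems 1.3 and 1.5 is that these tools are not needed.

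Combinatorial methods were available for rooted forests, where Ando [2] transforms the polyhedron into an ordinary submodular one. They were also available for the functions of Faigle–Kern, which Fujishige [8] places within submodular flows. We know of none for general b-submodular or c-submodular functions. The algorithms of [12, 17] follow paths of exchanges $\chi^{\{a\}}-\chi^{\{b\}}$, whereas an edge of our polyhedra can change many coordinates at once. We replace exchanges by runs of the greedy algorithm on perturbed weights.

Several ingredients have predecessors. A quadratic potential on a convex combination of greedy vectors was used by Iwata–Orlin [13]. Linear convergence from a linear optimization oracle was obtained by Garber–Hazan [9], at a rate that depends on the shape of the polytope; our rate does not depend on $f$. The passage from approximate to exact solutions follows the general plan of Tardos [18]; see also [3]. Lemma 3.3 uses the perceptron argument of Novikoff [16]. Lemma 4.1 carries a bound of Goemans–Gupta–Jaillet [10] over to convex geometries, with a larger ratio.

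Section 2 establishes the properties of greedy bases on which the algorithm rests. Section 3 proves Theorem 1.3, and Section 4 proves Theorems 1.5 and 1.6. We close with some remarks.

## 2 Some properties of greedy bases

In Sections 2 and 3, $f$ has a greedy oracle and $P=P(f)$. The polyhedron $P$ has a vertex and is closed downwards, and $c\cdot x$ is bounded above on it exactly when $c\ge0$. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-one vector.

For a greedy basis $\mathcal B$, let $d_X\in\{0,\pm1\}^E$ $(X\in\mathcal B)$ be the columns of the inverse of its incidence matrix. Thus $d_X(X)=1$ and $d_X(Y)=0$ for the other $Y\in\mathcal B$. For all $x,c\in\mathbb R^E$,

$$x=\sum_{X\in\mathcal B}x(X)\,d_X,\qquad c=\sum_{X\in\mathcal B}(c\cdot d_X)\,\chi^X.\tag{2.1}$$

**Lemma 2.1.** *Every edge of $P$, bounded or not, is parallel to a vector in $\{0,\pm1\}^E$.*

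*Proof.* The normal cone of the edge has dimension $n-1$. For $c$ in this cone, the sets returned by the oracle with $y(X)>0$ are tight along the edge, by complementary slackness. Their characteristic vectors span a space containing $c$. Only finitely many families occur, so one of them has at least $n-1$ members. Hence the edge is orthogonal to $n-1$ rows of a greedy basis, and is parallel to some $d_X$. □

The next lemma says that a set with a large dual value stays tight when the objective changes a little.

**Lemma 2.2.** *Let $\mathcal B$ be a greedy basis and $c=\sum_{Y\in\mathcal B}y(Y)\chi^Y$ with $y\ge0$. If $X\in\mathcal B$, $c'\ge0$ and $\|c'-c\|_1<y(X)$, then every maximizer $x$ of $c'$ over $P$ satisfies $x(X)=f(X)$.*

*Proof.* Let $F$ be the face of $P$ on which $x(X)=f(X)$. It contains the greedy vector of $\mathcal B$. For a vertex $u$ of $F$, let $D(u)\subseteq\{0,\pm1\}^E$ consist of the directions of the edges of $P$ leaving $u$. They generate the cone of feasible directions at $u$, which contains $-\mathbf 1$. So all of them have $d(X)\le0$, and some have $d(X)<0$. Define

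$$\psi_u(b)=\min\{\,b\cdot d/d(X): d\in D(u),\ d(X)<0\,\}.$$

This function is 1-Lipschitz with respect to $\|\cdot\|_1$.

Suppose that $u$ maximizes $b\ge0$ over $F$. Then $b\cdot d\le0$ for all $d\in D(u)$ with $d(X)=0$. Therefore $u$ maximizes $b-s\chi^X$ over $P$ if and only if $s\le\psi_u(b)$. Any two maximizers of $b$ over $F$ give the same value to $b-s\chi^X$. So $\psi(b)=\psi_u(b)$ does not depend on the maximizing vertex $u$.

The function $\psi$ is 1-Lipschitz on each of finitely many closed convex sets covering $\mathbb R^E_+$, and hence on $\mathbb R_+^E$. The greedy vector of $\mathcal B$ maximizes both $c$ and $c-y(X)\chi^X$, so $\psi(c)\ge y(X)$. It follows that $\psi(c')>0$. Thus some $u\in F$ maximizes $c'-s\chi^X$ over $P$ with $s>0$, and $c'\cdot x<c'\cdot u$ for every $x\in P\setminus F$. □

We always store a greedy vector $v$ together with its basis $\mathcal B$, and we call $w=\sum_{X\in\mathcal B}\chi^X$ its *center*. Note that $\|w\|_1\le n^2$. The following lemma replaces the exchange operation.

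**Lemma 2.3.** *Let $v$ be a greedy vector with center $w$. Let $c\ge0$ and $\theta>0$, and let $v'$ be the greedy vector returned for $c+\theta w$.*

1. *We have $\theta\|v'-v\|\le c\cdot(v'-v)$.*
2. *If $c=\sum y(X)\chi^X$ with $y\ge0$ over some greedy basis, then $v'(X)=f(X)$ whenever $y(X)>n^2\theta$.*

*Proof.* For $X$ in the basis of $v$, the numbers $v(X)-v'(X)$ are non-negative, and their sum is $w\cdot(v-v')$. By (2.1), $\|v-v'\|\le w\cdot(v-v')$. Together with $(c+\theta w)\cdot(v'-v)\ge0$, this gives the first claim. The second follows from Lemma 2.2. □

## 3 Proof of the main theorem

By a *combination* we mean a point $x=\sum_i\lambda_iv_i$ given explicitly as a convex combination of greedy vectors. The center of $v_i$ is denoted by $w_i$. In this section, "polynomial time" means a number of oracle calls and arithmetic operations polynomial in $n$.

The procedure in Fig. 1 moves a combination towards a target $z$. Here $(\cdot)^+$ denotes the positive part.

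```
Procedure APPROACH(z, x, η, ε)
Input   a combination x with ‖(z − x)⁺‖₂ ≤ η, and 0 < ε ≤ η
Output  a combination or a set
  while η > ε do
     c ← (z − x)⁺;
     if ‖c‖₂ ≤ η/2 then η ← η/2;
     else
        θ ← η/(2n⁴);  δ ← θ/n;
        for each i:
           v′ᵢ ← the greedy vector for c + θwᵢ;  mᵢ ← ‖v′ᵢ − vᵢ‖;
        if Σ λᵢmᵢ < δ then
           call the oracle for c and return a set X with y(X) largest;
        choose 0 ≤ μᵢ ≤ λᵢ with Σ μᵢmᵢ = δ,
           where μᵢ ∈ {0, λᵢ} for all but at most one i;
        shift weight μᵢ from vᵢ to v′ᵢ, for each i;
  end of while
  return x.
```

Figure 1: Approaching a target.

**Lemma 3.1.** APPROACH *stops in time polynomial in $n$, $\log(\eta/\varepsilon)$ and the number of terms of the input combination. If it returns a combination $x$, then $\|(z-x)^+\|_2\le\varepsilon$. If it returns a set $X$, then $z(X)-f(X)>\varepsilon|X|/(4n^2)$, and this violation is at least $1/(4n^3)$ times the largest one.*

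*Proof.* A shift adds $D=\sum\mu_i(v_i'-v_i)$ to $x$. We have $\|D\|\le\delta$, and $c\cdot D\ge\theta\delta$ by Lemma 2.3. Since $z-x\le c$,

$$\|(z-x-D)^+\|_2^2\le\|c-D\|_2^2\le\|c\|_2^2-2\theta\delta+n\delta^2=\|c\|_2^2-\frac{\eta^2}{4n^9}.$$

Hence $\|c\|_2\le\eta$ is maintained, and there are at most $4n^9$ shifts for each value of $\eta$. Each shift increases the number of terms by at most one. This proves the first two assertions.

Suppose that $X$ is returned. From $\eta/2<\|c\|_2\le n^2y(X)$ we get $y(X)>\eta/(2n^2)=n^2\theta$. By Lemma 2.3, $v_i'(X)=f(X)$ for all $i$. For $e\in X$ we have $z(e)-x(e)=c(e)\ge y(X)$. Therefore

$$f(X)=\sum_i\lambda_iv_i'(X)\le x(X)+\delta|X|\le z(X)-\frac{\eta|X|}{4n^2}.$$

Here $\eta>\varepsilon$. On the other hand, $x\in P$ gives $z(Y)-f(Y)\le c(Y)\le n\eta$ for all $Y\in\mathcal F$. □

This procedure alone may never reach the target exactly. We now show how to pass over long ranges of $\eta$ in one step. Replacing $f(X)$ by $f(X)-z(X)$, we assume from now on that the point to be tested is $0$. Put

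$$K=n+1,\qquad \Gamma=K^{n+40}.$$

A *frame* $\mathcal R$ is a subfamily of a greedy basis, stored together with that basis. Its *span* $S(\mathcal R)$ is the linear span of its characteristic vectors. Its *height* is $\mathrm{ht}(\mathcal R)=\max_{X\in\mathcal R}|f(X)|$, with $\mathrm{ht}(\emptyset)=0$. By (2.1), if $\chi^X\in S(\mathcal R)$, then

$$\chi^X=\sum_{Y\in\mathcal R}d_Y(X)\chi^Y,\qquad |d_Y(X)|\le n.\tag{3.1}$$

Let $c\in\mathbb Z_+^E$ and $X_0,\dots,X_{r-1}\in\mathcal F$ with $1\le r\le n$. The operation FRAME$(c;X_0,\dots,X_{r-1})$ calls the oracle for

$$c'=K^nc+\sum_jK^j\chi^{X_j},$$

and returns the frame $\{X:y(X)>0\}$ and the greedy vector $v$.

**Lemma 3.2.** *The span of this frame contains every $\chi^{X_j}$, and $v$ maximizes $c$ over $P$. If $\beta\ge0$ and $f\ge-\beta$ on $\mathcal F$, then every member $X$ of the frame satisfies $f(X)\le c'\cdot v+\beta\|c'\|_1$.*

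*Proof.* For $X$ in the basis, $y(X)=K^n\,c\cdot d_X+\sum_jK^jd_X(X_j)$, where $|d_X(X_j)|\le K-1$. If $y(X)=0$, successive reduction modulo $K$ gives $d_X(X_j)=0$ for all $j$. By (2.1), this proves the claim on the span.

The sum over $j$ has absolute value less than $K^n$. So $y(X)\ge0$ implies $c\cdot d_X\ge0$, and $v$ maximizes $c$.

Finally, $y$ is integral and $\sum y(X)\le\|c'\|_1$. Thus $\sum y(X)(f(X)+\beta)\le c'\cdot v+\beta\|c'\|_1$, where all terms are non-negative. □

The next lemma finds a frame of nearly least height with a given span.

**Lemma 3.3.** *Let $\mathcal Q$ be a frame such that $f(X)\ge\mathrm{ht}(\mathcal Q)$ for all $X\in\mathcal F$ with $\chi^X\notin S(\mathcal Q)$. Let $H^*$ be the least height of a frame with span $S(\mathcal Q)$. In polynomial time we can find a frame with this span and height at most $\min\{\mathrm{ht}(\mathcal Q),\Gamma H^*\}$.*

*Proof.* We may assume $\mathcal Q=\{X_0,\dots,X_{r-1}\}$ with $r\ge1$. For $a\in\mathbb Z^r$ and $x\in\mathbb R^E$, put $c(a)=\sum a_j\chi^{X_j}$ and $\bar x=(x(X_j))_j$. Then $c(a)\cdot x=a\cdot\bar x$. Let $M=9n^8$ and $N=4M$. Starting from $a=0$, we repeat $a\leftarrow a-g$ for $M$ rounds, where $g$ is chosen as follows.

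- If $c(a)$ is negative at some $e\in E$, let $g=-N(\chi^{X_j}(e))_j$.
- Otherwise perform FRAME$(c(a);\mathcal Q)$, record the frame, and let $v$ be the greedy vector. Stop if $\bar v=0$. If not, let $g$ be $N\bar v/\|\bar v\|$ rounded towards zero, which is computed by binary search.

We output a lowest frame among $\mathcal Q$ and the recorded frames with span $S(\mathcal Q)$.

Let $\mathcal R^*$ attain $H^*$, and let $v^*$ be the greedy vector of its basis. By (3.1), $|v^*(X)|\le n^2H^*$ whenever $\chi^X\in S(\mathcal Q)$. Consequently $\|\bar v^*\|\le n^2H^*$ and, by the assumption on $\mathcal Q$, we have $f\ge-n^2H^*$ on all of $\mathcal F$.

Write $\sum_{Y\in\mathcal R^*}\chi^Y=c(a^*)$. By (2.1), $\|a^*\|\le n^2$. For $v\in P$, (3.1) gives

$$\|\bar v-\bar v^*\|\le n\sum_{Y\in\mathcal R^*}(v^*(Y)-v(Y))=-n\,a^*\cdot(\bar v-\bar v^*).\tag{3.2}$$

We claim that some recorded frame comes with $\|\bar v\|\le2N\|\bar v^*\|$. Suppose not. Then all $M$ rounds are performed, and in each of them there is a vector $u$ with

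$$\|g-Nu\|\le2,\qquad a\cdot u\ge0,\qquad a^*\cdot u\le-1/n.$$

In the first case take $u=g/N$. Here $e$ lies in some $X_j$, and hence in a member of $\mathcal R^*$. In the second case take $u=(\bar v-\bar v^*)/\|\bar v-\bar v^*\|$. It differs from $\bar v/\|\bar v\|$ by at most $2\|\bar v^*\|/\|\bar v\|<1/N$. The other two inequalities follow from Lemma 3.2 and (3.2).

Since $\|g\|\le N$, we always have $\|a\|_1\le nNM$. So each round increases $\|a\|_2^2$ by at most $4nNM+nN^2=2nN^2$. It increases $a^*\cdot a$ by at least $N/n-2n^3\ge N/(2n)$. At the end,

$$MN/(2n)\le\|a^*\|_2\|a\|_2\le n^{5/2}N\sqrt{2nM}.$$

This gives $M\le8n^8$, a contradiction.

Consider the frame given by the claim. Its objective is $c'=c(a')$ with $\|a'\|_1\le nK^nNM$. By Lemma 3.2 with $\beta=n^2H^*$, its height is at most

$$\|a'\|_1(2Nn^2+n^3)H^*\le3n^3N^2MK^nH^*\le\Gamma H^*.$$

Its span contains $S(\mathcal Q)$. If the two spans are equal, we are done. Otherwise it has a member $X$ with $\chi^X\notin S(\mathcal Q)$, and then $\mathrm{ht}(\mathcal Q)\le f(X)\le\Gamma H^*$. □

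For a frame $\mathcal Q$, let $Y_1,\dots,Y_k$ be the other members of its basis. The *test directions* of $\mathcal Q$ are $d_j=d_{Y_j}$ for $1\le j\le k$, and $d_0=-\sum_{j=1}^kd_j$. They are integral, have norm at most $n$, sum to zero, and span $S(\mathcal Q)^\perp$.

In the next lemma, $H$ may be arbitrarily smaller than $\sigma$. This is what allows us to skip scales.

**Lemma 3.4.** *Let $d_0,\dots,d_k$ be the test directions of $\mathcal Q$, let $\sigma>0$, and let combinations $x_j\ge\Gamma\sigma d_j-\sigma\mathbf 1$ be given, each with polynomially many terms. Let $\mathcal R$ be a frame with span $S(\mathcal Q)$ and height $H\le\sigma$. In polynomial time we can find a combination $x\ge-n^3H\mathbf 1$ with at most $n+1$ terms.*

*Proof.* Put $\rho=\Gamma\sigma$. Apply Lemma 2.3 to every term of $x_j$, with $c=\sum_{X\in\mathcal R}\chi^X$ and $\theta=1/(2n^2)$. We obtain a combination $x_j'$ with $x'_j(X)=f(X)$ for $X\in\mathcal R$. Since $d_j(X)=0$ for these $X$,

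$$\|x_j'-x_j\|\le2n^2\sum_{X\in\mathcal R}(f(X)-x_j(X))\le2n^3(n+1)\sigma\le4n^4\sigma.$$

Thus all entries of $x_j'-\rho d_j$ are at least $-5n^4\sigma$. Their sum over $X\in\mathcal R$ is $f(X)\le\sigma$, so the entries on such an $X$ are at most $5n^5\sigma$. Let $q_j$ be the componentwise minimum of $x_j'$ and $\rho d_j+5n^5\sigma\mathbf 1$. Then

$$q_j\le x_j',\qquad q_j(X)=f(X)\ \ (X\in\mathcal R),\qquad\|q_j-\rho d_j\|\le5n^5\sigma.$$

Write $q_j(Y_i)=\rho\,(d_j(Y_i)+e_{ij})$, so that $|e_{ij}|\le5n^6/\Gamma\le1/(4n)$. With $\alpha_0=1$, the equations $\sum_{j=0}^k\alpha_jq_j(Y_i)=0$ read

$$\alpha_i+\sum_{j=1}^ke_{ij}\alpha_j=1-e_{i0}\qquad(1\le i\le k).$$

By diagonal dominance they have a unique solution, and $|\alpha_i|\le5/3$. Substituting this bound gives $\alpha_i\ge1-1/4-5/12>0$.

Normalize the $\alpha_j$ to have sum one, and put $q=\sum\alpha_jq_j$. Then $q(Y_i)=0$ for all $i$, and $q(X)=f(X)$ for $X\in\mathcal R$. By (3.1), $|q(X)|\le n^2H$ for $X\in\mathcal Q$. By (2.1), $\|q\|\le n^3H$. Hence $\sum\alpha_jx_j'\ge-n^3H\mathbf 1$.

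Let $v_i$ be the greedy vectors of this last combination. By the usual Carathéodory elimination, we pass to a basic solution of

$$\sum\lambda_iv_i-s=-n^3H\mathbf 1,\qquad\sum\lambda_i=1,\qquad\lambda,s\ge0.\tag{3.3}$$

It has at most $n+1$ terms. □

The complete algorithm is shown in Fig. 2.

```
Algorithm (S)   (for the point z = 0)
Initialization:
   apply Lemma 3.3 to any greedy basis, and call the result R;
   x ← the greedy vector of R;
Iteration:
   while H = ht(R) > 0 do
   1. ε ← H/Γ^(2n+3);  x° ← APPROACH(0, x, n⁴H, ε);
      if a set is returned, output it and stop;
      Q ← ∅, as a subfamily of the basis of R;  σ ← Γε;
   2. for each test direction dⱼ of Q:
         xⱼ ← APPROACH(Γσdⱼ, x°, 2n²Γσ, σ);
      if one of these calls returns a set X, then
         Q ← FRAME(0; Q ∪ {X});  σ ← Γ²σ;  repeat Step 2;
   3. R ← the frame obtained from Q by Lemma 3.3;
   4. x ← the combination obtained by Lemma 3.4;
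   end of while
   output x.
```

Figure 2: The separation algorithm.

*Proof of Theorem 1.3.* We show that the following hold whenever the condition of the loop is tested.

- (a) $x\ge-n^3H\mathbf 1$, and $x$ has at most $n+1$ terms.
- (b) $f(X)\ge H$ for all $X\in\mathcal F$ with $\chi^X\notin S(\mathcal R)$.
- (c) Every frame with span $S(\mathcal R)$ has height at least $H/\Gamma$.

Initially $S(\mathcal R)=\mathbb R^E$, so they follow from (2.1) and Lemma 3.3. If $H=0$, then (a) gives the first outcome of the theorem. If Step 1 returns a set, then Lemma 3.1 gives the second. Otherwise $x^\circ\ge-\varepsilon\mathbf 1$, and so

$$f(X)\ge-\varepsilon|X|\qquad(X\in\mathcal F).\tag{3.4}$$

The calls in Step 2 are legitimate, since $\|(\Gamma\sigma d_j-x^\circ)^+\|_2\le n^{3/2}\Gamma\sigma+\varepsilon$. We check that this step maintains $\mathrm{ht}(\mathcal Q)\le\sigma$. Suppose that the call for $d_j$ returns $X$. By Lemma 3.1 and (3.4),

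$$\Gamma\sigma d_j(X)>f(X)+\sigma|X|/(4n^2)\ge0.$$

So $\chi^X\notin S(\mathcal Q)$ and $f(X)\le n^2\Gamma\sigma$. By Lemma 3.2 with $\beta=n\varepsilon$, the new frame has a strictly larger span, and its height is at most $K^n(n^2\Gamma\sigma+n\varepsilon)\le\Gamma^2\sigma$.

Hence $\mathcal Q$ changes at most $n$ times, and Step 2 ends with

$$\mathrm{ht}(\mathcal Q)\le\sigma\le\Gamma^{2n+1}\varepsilon=H/\Gamma^2.$$

By (b), $S(\mathcal Q)\subseteq S(\mathcal R)$. By (c), the inclusion is strict.

At this point $x_j\ge\Gamma\sigma d_j-\sigma\mathbf 1$ for every $j$. Let $X\in\mathcal F$ with $\chi^X\notin S(\mathcal Q)$. The integers $d_j(X)$ sum to zero and do not all vanish, so $d_j(X)\ge1$ for some $j$. Thus

$$f(X)\ge x_j(X)\ge\Gamma\sigma-n\sigma\ge\sigma.$$

Therefore Lemma 3.3 applies, and the new $\mathcal R$ satisfies (b) and (c). Lemma 3.4 restores (a).

The dimension of $S(\mathcal R)$ drops in every iteration, so there are at most $n$ iterations. Each makes $O(n^2)$ calls of APPROACH, in which the logarithm of the ratio of the last two arguments is $O(n^2\log n)$. Hence the algorithm runs in polynomial time.

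It remains to bound the size of the numbers for rational data. Entries of greedy vectors are signed sums of at most $n$ values of $f$. The parameters of APPROACH are multiples of $H$ by rationals of polynomial size. A shift creates one new weight, of the form $(\delta-\sum_{i\in I}\lambda_im_i)/m_j$, and subtracts it from $\lambda_j$. So the size of a common denominator of the weights grows by a polynomial additive amount per shift. The remaining steps of an iteration are Gaussian elimination and operations on integers of polynomial size. Finally, the weights passed to the next iteration form a basic solution of (3.3). Their size therefore does not depend on earlier iterations. □

## 4 Consequences for minimization

### 4.1 Minimization over antichains

Theorem 1.3 lets us improve a candidate minimizer at a geometric rate. The next lemma shows that such improvement cannot go on for long.

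**Lemma 4.1.** *Let $g\ge0$ be c-submodular on a convex geometry. If non-empty extreme sets $X_1,\dots,X_m$ satisfy $g(X_i)>K^{n+1}g(X_{i+1})$ for $i<m$, then $m\le n^2$.*

*Proof.* We use two facts about (G). First, let $c=\sum a_Y\chi^Y$ with extreme sets $Y$ and integers $a_Y\ge0$. The output $y$ is integral, and Theorem 1.2 gives $\sum y(Z)g(Z)\le\sum a_Yg(Y)$. Hence

$$g(Z)\le\sum a_Yg(Y)\quad\text{whenever }y(Z)>0.\tag{4.1}$$

Second, let $t(e)$ be the sum of the values of $y$ up to and including the step that deletes $e$. Let $A$ be convex. As long as $T\not\subseteq A$, the set $\mathrm{ex}(T)$ meets $E\setminus A$. Hence

$$t(e)\le c(E\setminus A)\qquad(e\notin A).\tag{4.2}$$

The *pairs* of an extreme set $X$ are the $(u,e)$ such that $u\in X$, and $e=u$ or $e\notin\tau(X)$. We claim that if every pair of a non-empty $X$ is a pair of some $Y$ with $g(Y)\le\beta$, then $g(X)\le K^{n+1}\beta$. The claim implies that each $X_i$ has a pair belonging to no later $X_j$, which proves the lemma.

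Choose convex sets $E=W_0\supset W_1\supset\dots\supset W_l=\tau(X)$ with $W_j=W_{j-1}\setminus\{e_j\}$. Fix $u\in X$. For $0\le j<i\le l$ we construct extreme sets $Y_{j,i}$ with

$$u\in Y_{j,i}\subseteq W_j,\qquad e_i\notin\tau(Y_{j,i}),\qquad g(Y_{j,i})\le K^j\beta.$$

For $j=0$ they exist by assumption. For $i>j+1$, run (G) on $c=\chi^{Y_{j,j+1}}+n\chi^{Y_{j,i}}$. Applying (4.2) to $W_{j+1}$ and to $\tau(Y_{j,i})$ gives $t(e_{j+1})\le n$ and $t(e_i)\le n$.

Let $Z$ be the last set containing $u$ with $y(Z)>0$. Since $c(u)=n+1$, both $e_{j+1}$ and $e_i$ are deleted before $Z$ is met. So neither lies in $\tau(Z)$. Also $Z$ lies in the support of $c$, and hence in $W_j$. By (4.1) we can take $Y_{j+1,i}=Z$.

Put $Y_u=Y_{l-1,l}$. If $l=0$, use instead the set given by the pair $(u,u)$. In either case $u\in Y_u\subseteq\tau(X)$ and $g(Y_u)\le K^n\beta$. The support of $\sum_{u\in X}\chi^{Y_u}$ lies between $X$ and $\tau(X)$. So $X$ is the first set to which (G) gives a positive value on this vector. Now (4.1) yields $g(X)\le nK^n\beta$. □

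*Proof of Theorem 1.5.* For the first assertion put $\omega(X)=|X|$. Start from $\gamma=f(X)/|X|$ for any non-empty extreme set $X$.

For the second put $\omega(X)=1$ for $X\ne\emptyset$ and $\omega(\emptyset)=0$. Start from $\gamma=0$ and $X=\emptyset$. This $\omega$ is b-submodular, and so it is c-submodular by Proposition 1.1.

In both cases, $f-\gamma\omega$ is c-submodular for the initial $\gamma$ and all smaller values. We test by (S) whether $0\in P(f-\gamma\omega)$. If so, the current $X$ is optimal. If not, we replace $X$ by the set returned, put $\gamma=f(X)/\omega(X)$, and repeat.

Suppose that at least one replacement occurs. Let $\gamma^*$ be the least value of $f/\omega$ on non-empty extreme sets. The largest violation is at least $\gamma-\gamma^*$, and $\omega\le n$. By Theorem 1.3, each replacement multiplies $\gamma-\gamma^*$ by at most $1-1/(4n^4)$.

The function $g=f-\gamma^*\omega$ is non-negative and c-submodular. After each replacement,

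$$\gamma-\gamma^*\le g(X)\le n(\gamma-\gamma^*).$$

So $g(X)$ falls by a factor greater than $K^{n+1}$ in every $O(n^5\log n)$ replacements. By Lemma 4.1 there are $O(n^7\log n)$ replacements in all. □

### 4.2 Characterization of poset shellings by minimization

For a non-empty extreme set $Z$, let $\mathcal M(Z)$ be the family of maximal convex sets $A$ with $Z\subseteq\mathrm{ex}(A)$. We show that the minimizer can be hidden at any of these sets.

**Lemma 4.2.** *There is a function $f_0:\mathrm{ex}(\mathcal L)\to\mathbb Z$ with the following property. For every $A\in\mathcal M(Z)$, decreasing $f_0(\mathrm{ex}(A))$ by one gives a c-submodular function $f_A$ whose unique minimizer is $\mathrm{ex}(A)$.*

*Proof.* For a convex set $B$, put

$$r(B)=\begin{cases}|B|&\text{if $B$ is a proper subset of a member of $\mathcal M(Z)$},\\ n&\text{if }B\in\mathcal M(Z),\\ n+|B|&\text{otherwise}.\end{cases}$$

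This function is strictly increasing under inclusion. Let $h(\emptyset)=0$ and $h(X)=-3^{r(\tau(X))}$ for $X\neq\emptyset$. Define

$$f_0(X)=h(X)-3^{2n+1}|X\cap Z|.$$

Let $h_A$ be $h$ decreased by one at $\mathrm{ex}(A)$. The second term of $f_0$ is linear, so it suffices to check (1.1) for $h_A$.

If $\tau(X)\subseteq\tau(Y)$, then $X\vee Y=Y$, $X\sqcap Y=X$ and $X\diamond Y=\emptyset$, and equality holds. If the two closures are incomparable, put $s=r(\tau(X\vee Y))$. Then

$$h_A(X)+h_A(Y)\ge-2\cdot3^{s-1}-1\ge-3^s\ge h_A(X\vee Y).$$

Since $h_A\le0$, inequality (1.1) follows.

As $|h_A|<3^{2n+1}$, every minimizer $X$ of $f_A$ contains $Z$. So $\tau(X)$ is contained in a member of $\mathcal M(Z)$, and $h(X)\ge-3^n=h(\mathrm{ex}(A))$. Hence $X=\mathrm{ex}(A)$. □

*Proof of Theorem 1.6.* Consider one copy. By Proposition 1.1, there are extreme sets $X,Y$ and an element $e\in X\diamond Y$. Then $e$ is extreme in $\tau(X)$ and in $\tau(Y)$. It is not extreme in $\tau(X\cup Y)$, nor in any larger convex set. Therefore $|\mathcal M(\{e\})|\ge2$.

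In the direct sum, let $Z$ consist of the $k$ copies of $e$. Then $|\mathcal M(Z)|\ge2^k$. Each $f_A$ differs from $f_0$ only at its own minimizer. Consider a deterministic algorithm making at most $q$ evaluations, and answer them according to $f_0$. The algorithm can be correct for $f_A$ only if $\mathrm{ex}(A)$ is evaluated or output in this run. So it is correct for at most $q+1$ of the functions $f_A$. This gives the first bound. The second follows by choosing $A$ uniformly and averaging over the random choices of the algorithm. □

The lower bound already holds for point sets in the plane. Take the vertices of a convex $2k$-gon, $k\ge2$, together with the midpoints of every second side. The subsets that contain all points of the set lying in their convex hull form the direct sum of $k$ copies of the geometry of three collinear points.

## 5 Summary and remarks

We have turned the dual greedy algorithm into a combinatorial strongly polynomial separation algorithm for c-submodular functions on all convex geometries. For poset shellings this also gives minimization. For direct sums of any other convex geometry, minimization needs exponentially many evaluations, although the Lovász extension is still convex [14, Theorem 4.2].

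The proof of Theorem 1.3 uses neither a lattice structure nor a submodular inequality. It therefore applies to any other dual greedy algorithm for a system $x(X)\le f(X)$ that ends with a totally unimodular optimal basis.

The degree of our time bound is large, and we have not tried to reduce it. For ordinary submodular functions, much faster algorithms are known; see [5]. We leave open whether multiplication and division can be avoided, as they can on $2^E$ [13]. We also leave open the number of evaluations needed for minimization on an individual convex geometry, for which Lemma 4.2 gives a lower bound.
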